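# Finite-Sample Error of Variational Bayes for Vector Autoregressions with an Independent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of mean-field variational Bayes in a vector autoregression is known exactly under the natural-conjugate prior. Under the independent normal-Wishart prior it has been studied numerically. We prove finite-sample bounds for the independent prior, covering means, modes, variances, the KL divergence and the one-step predictive density. They require full-rank regressors, and that the size of an equation, the number of equations and a measure of prior-data conflict be small enough relative to the degrees of freedom. Consider $M$ variables, $T$ observations, a fixed lag order, well-conditioned data, conflict $O(M)$ and prior precision $O(T)$. For $M=o(T)$ the KL divergence is then of exact order $M^3/T$, while the predictive densities merge in total variation whenever $M\ln M=o(T^{3/4})$. The exponent $3/4$ is best possible over these priors. Under the conjugate prior the exponent is $4/5$.

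## 1 Introduction

Variational Bayes (VB) replaces a posterior with the closest member of a tractable family (Blei et al., 2017). It has become a common way to estimate large vector autoregressions (VARs), for which simulation is slow (Chan and Yu, 2022; Gefang et al., 2023; Bernardi et al., 2024). These are also the models in which its accuracy is hardest to check.

The closest earlier work is Hajargasht (2019). He obtains closed forms for the error of mean-field VB under the conjugate prior, and reports numerical evidence that the independent prior behaves similarly. General theory includes Wang and Blei (2019), Han and Yang (2019) and Zhang and Yang (2023), whose limit results concern a fixed number of parameters. Plummer (2026) shows that functionals of one block have second-order bias, without tracking dimension. Katsevich and Rigollet (2024) bound the moment errors of Gaussian VB, Lacker et al. (2024) treat strongly log-concave posteriors, and Odgers et al. (2026) compare predictive variances for Gaussian posteriors. The VAR posterior is not jointly log-concave, and its VB approximation has a Wishart factor. We know of no earlier bounds for the independent prior with the correct dependence on model size.

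We supply such bounds for any fixed data set with full-rank regressors and any prior covariance. They depend on a ratio $\rho$ of model size plus prior-data conflict to the degrees of freedom. For $\rho<1$ we bound the moment, mode and KL errors with explicit constants. The KL bound has the conjugate formula as its equality case. For small $\rho$ and integer degrees of freedom, we determine the KL divergence up to a factor $1+O(\sqrt\rho)$ and bound the total variation error of the predictive density. We also show that two conclusions drawn from the conjugate case need revision: VB need not recover the posterior mean, and model size does affect its forecasts.

Section 2 fixes notation for VB, and Section 3 describes the model and the conflict measure. Section 4 states the results and Section 5 concludes. Proofs are in Appendices A–E, and the standard results they use are listed in Appendix F.

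## 2 An Overview of MFVB

Let $\pi(\theta_1,\theta_2)$ be a posterior density. Mean-field VB (MFVB) seeks a product $q=q(\theta_1)q(\theta_2)$ with the smallest $KL=E_q\ln(q/\pi)$. The optimality conditions are

$$q(\theta_1)\propto\exp E_{q(\theta_2)}\ln\pi,\qquad q(\theta_2)\propto\exp E_{q(\theta_1)}\ln\pi. \tag{2.1}$$

The quantity $KL$ is also the gap between the log marginal likelihood and its variational lower bound.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. The Wishart distribution $\mathcal W(A,\nu)$ has mean $\nu A$.

## 3 MFVB for Vector Autoregressions

A VAR with $M$ variables, $d$ lags and $T$ observations has $p=Md+1$ regressors in each equation. It can be written as

$$y_t=\Gamma'x_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),\qquad \Lambda=\Sigma^{-1},\qquad\beta=\operatorname{vec}\Gamma .$$

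Stack the observations in $Y$ ($T\times M$) and $X$ ($T\times p$). We assume that $Q=X'X$ is nonsingular and denote the least squares estimate by $\hat\Gamma$. The data are fixed throughout, so Theorems 1–3 apply equally to any Gaussian multivariate regression.

***Independent Prior***: Let $\beta\sim\mathcal N(\underline\beta,P^{-1})$, independently of $\Lambda\sim\mathcal W(\underline S^{-1},\underline\upsilon)$. Put $\nu=T+\underline\upsilon$ and $S_0=\underline S+(Y-X\hat\Gamma)'(Y-X\hat\Gamma)$. The posterior is

$$\pi(\beta,\Lambda)\propto(\det\Lambda)^{(\nu-M-1)/2}\exp\left\{-\tfrac12(\beta-\underline\beta)'P(\beta-\underline\beta)-\tfrac12\operatorname{tr}\Lambda S\right\}, \tag{3.1}$$

where $S=S_0+(\Gamma-\hat\Gamma)'Q(\Gamma-\hat\Gamma)$. Its conditionals are $\Lambda\mid\beta\sim\mathcal W(S^{-1},\nu)$ and $\beta\mid\Lambda\sim\mathcal N(\operatorname{vec}\bar\Gamma(\Lambda),V(\Lambda))$, with

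$$V(\Lambda)=(P+\Lambda\otimes Q)^{-1},\qquad \operatorname{vec}\bar\Gamma(\Lambda)=\hat\beta+V(\Lambda)P(\underline\beta-\hat\beta).$$

Equations (2.1) become

$$q(\beta)=\pi(\beta\mid\Lambda_q),\qquad q(\Lambda)=\mathcal W(\Lambda_q/\nu,\nu),\qquad \nu\Lambda_q^{-1}=E_\pi[S\mid\Lambda_q]. \tag{3.2}$$

Let $\beta_q$ and $V_q$ be the mean and covariance of $q(\beta)$. For a regressor vector $x$, such as $x_{T+1}$, the exact and MFVB predictive distributions are the laws of $y=\Gamma'x+\varepsilon$ when the parameters are drawn from $\pi$ and from $q$. We write $TV$ for their total variation distance and $h=x'Q^{-1}x$ for the leverage.

***Conjugate Prior***: Suppose the conjugate posterior is $\beta\mid\Lambda\sim\mathcal N(\operatorname{vec}\bar\Gamma,\Sigma\otimes\bar V)$ and $\Lambda\sim\mathcal W(\bar S^{-1},\bar\upsilon)$. This is (3.1) with $P=0$, $Q=\bar V^{-1}$, $\hat\Gamma=\bar\Gamma$, $S_0=\bar S$ and $\nu=\bar\upsilon+p$. Allowing singular $P$ therefore covers both priors.

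***Prior-Data Conflict***: The matrix $\Xi(\Lambda)=Q^{1/2}(\bar\Gamma(\Lambda)-\hat\Gamma)\Lambda^{1/2}$ records how far the prior moves the estimate, in standard errors. Define

$$b=\sup_{\Lambda\succ0}\|\Xi(\Lambda)\|^2,\qquad\delta=\|\Xi(\Lambda_q)\|_F,\qquad a=p+2b,\qquad\rho=\frac{a+M+1}{\nu}.$$

Then $\delta^2\le Mb$. Any upper bound for $b$ may be used in its place, and the next lemma gives two.

**Lemma 1.** *(i) For every $P\succeq0$, both $b$ and $\delta^2$ are at most $\frac14(\hat\beta-\underline\beta)'P(\hat\beta-\underline\beta)$.*

*(ii) If $P=P_1\otimes P_2$, with $P_1$ ($M\times M$) and $P_2$ ($p\times p$) positive definite, then $b\le\frac14\|P_2^{1/2}(\hat\Gamma-\underline\Gamma)P_1^{1/2}\|^2$, where $\underline\beta=\operatorname{vec}\underline\Gamma$.*

Part (ii) covers Minnesota priors that shrink own and other lags equally.

## 4 MFVB Approximation Error

Our first result has explicit constants. With $\Gamma_M$ the multivariate gamma function, let

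$$\mathcal K(a)=-\frac{Ma}{2}(1+\ln2)+\frac M2\ln\frac{\nu^\nu}{(\nu-a)^{\nu-a}}-\ln\frac{\Gamma_M(\nu/2)}{\Gamma_M((\nu-a)/2)} .$$

**Theorem 1.** *Let $P\succeq0$ and $\rho<1$, and put $\alpha=1/(1-\rho)$. Then (3.2) has exactly one solution, and the following hold.*

*(a) KL divergence:*
$$KL\le\mathcal K(a)\le\frac{M(M+1)a}{4(\nu-M-a)} .$$
*The first inequality is an equality when $P=0$.*

*(b) Means:*
$$\alpha^{-1}\Lambda_q\preceq E_\pi\Lambda\preceq\alpha\Lambda_q,\qquad|V_q^{-1/2}(E_\pi\beta-\beta_q)|\le(\alpha-1)\delta .$$

*(c) Modes: if $(\beta^*,\Lambda^*)$ is a mode of $\pi$ and $\Lambda_q^*$ is the mode of $q(\Lambda)$, then*
$$\alpha^{-1}\Lambda_q^*\preceq\Lambda^*\preceq\alpha\Lambda_q^*,\qquad|V_q^{-1/2}(\beta^*-\beta_q)|\le(\alpha-1)\delta .$$

*(d) Variances: for every $x$ and every symmetric $K\ne0$,*
$$\alpha^{-1}V_q\preceq\operatorname{Var}_\pi\beta\preceq\alpha^2V_q,\qquad\alpha^{-2}\operatorname{Var}_qy\preceq\operatorname{Var}_\pi y\preceq\alpha^2\operatorname{Var}_qy,$$
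$$2-\alpha^2\le\frac{\operatorname{Var}_\pi(\operatorname{tr}K\Lambda)}{\operatorname{Var}_q(\operatorname{tr}K\Lambda)}\le\alpha^4 .$$

For the conjugate prior $b=0$, and (a) is the KL formula of Hajargasht (2019). An independent prior obeys the same formula as an upper bound, with $p$ replaced by $p+2b$.

The divergence can also be computed to first order from the MFVB output. Put $J=\Lambda_q\otimes Q$, $C=J^{1/2}V_qJ^{1/2}$ and $m=J^{1/2}(\beta_q-\hat\beta)$. Split $C$ into $p\times p$ blocks $C_{ij}$, and let $C^\#$ have blocks $C_{ji}+1_{\{i=j\}}\sum_kC_{kk}$. Define

$$\kappa=\frac{\operatorname{tr}(CC^\#)+2m'C^\#m}{4\nu}.$$

In Theorems 2 and 3, $\rho_0>0$ and $c<\infty$ are absolute constants.

**Theorem 2.** *Let $P\succ0$, let $\nu$ be an integer, and let $\rho\le\rho_0$. Then*
$$|KL-\kappa|\le c\sqrt\rho\,\kappa,\qquad\|\Lambda_q^{-1/2}(E_\pi\Lambda)\Lambda_q^{-1/2}-I\|_F\le c\sqrt{\rho\kappa/\nu}.$$
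*Moreover, if $C\succeq\theta I$ with $\theta\ge0$, then*
$$\frac{M+1}{4\nu}(\theta^2Mp+2\theta\delta^2)\le\kappa\le\frac{M(M+1)a}{4\nu}.$$

The error in $\kappa$ is relative, so the result is informative even when $KL$ is large. Unlike its conjugate counterpart, the divergence depends on the data.

For forecasts, let $\mathcal B=|\Lambda_q^{1/2}(E_\pi y-E_qy)|$ be the standardized error in the predictive mean.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $x$,*
$$\mathcal B\le c\rho\sqrt h\,\min\{\delta,\sqrt b\,\ln^2(eM)\},\qquad TV\le c\left\{\mathcal B+(h+\rho)\sqrt{M\rho}\right\}.$$

The next result shows that the bounds on the coefficient mean and the predictive mean are attained up to constants. So is the bound on $TV$ when $h$ is of order $M/\nu$. The prior is constructed from the data, so this is a worst-case statement.

**Theorem 4.** *For each lag order $d$ there is $c_d>0$ with the following property. Take any data with $Q\succ0$, any Wishart prior with $\nu$ an integer and $M/\nu\le c_d$, and any $x$ with $0<h\le1$. Then there is an independent normal prior with $P=\Lambda_q\otimes Q$ and $b=\delta^2=M$ for which*
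$$|V_q^{-1/2}(E_\pi\beta-\beta_q)|\ge\frac{M\delta}{8\nu},\qquad\mathcal B\ge\frac{\sqrt h\,M^{3/2}}{8\nu},\qquad TV\ge c_d\min\left\{1,\frac{\sqrt h\,M^{3/2}}{\nu}\right\}.$$

To read off the effect of model size, call a sequence of problems *regular* if:

- $d$ is fixed, $M=o(T)$ and $|x|^2\asymp M$;
- the eigenvalues of $T^{-1}[X\ Y]'[X\ Y]$ stay in a compact subset of $(0,\infty)$;
- $\underline\upsilon=O(M)$ is an integer and $\|\underline S\|=O(T)$.

Eigenvalue conditions of this kind are standard for stable Gaussian VARs (Basu and Michailidis, 2015).

**Corollary 5.** *In a regular sequence with $P\succ0$, $\|P\|=O(T)$ and $b=O(M)$,*
$$KL\asymp M^3/T,\qquad TV=O\left(M^2\ln^2(eM)/T^{3/2}\right).$$
*The logarithm can be dropped if $\delta^2=O(M)$. In every regular sequence there are priors meeting all these conditions for which $TV\asymp\min\{1,M^2/T^{3/2}\}$.*

Suppose $\|\underline\Gamma\|=O(1)$. By Lemma 1, every prior with $\|P\|=O(1)$ then has $b,\delta^2=O(M)$. Every Kronecker prior with $\|P\|=O(M)$ has $b=O(M)$, which allows shrinkage to increase with the size of the VAR.

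The conjugate prior has a different threshold, because its predictive mean is exact.

**Proposition 6.** *Under the conjugate prior, suppose $p\asymp M$, $M=o(\bar\upsilon)$ and $h=O(M/\bar\upsilon)$. Then $TV\to0$ if and only if $M=o(\bar\upsilon^{4/5})$.*

The predictive variances in Table 1 of Hajargasht (2019) contain the denominators $\bar\upsilon-2$ and $\bar\upsilon+p-2$. These are correct for $M=1$. In general they should be $\bar\upsilon-M-1$ and $\bar\upsilon+p-M-1$, which is why the effect of model size does not appear there.

**Table 1.** MFVB error in regular sequences. The last column refers to priors with $b,\delta^2=O(M)$ and $\|P\|=O(T)$.

| | Conjugate prior | Independent prior |
|---|---|---|
| KL divergence | $\asymp M^3/T$ | $\asymp M^3/T$ |
| Relative error of variances | $O(M/T)$ | $O(M/T)$ |
| Standardized error of $E\beta$ | $0$ | $O(M^{3/2}/T)$, attained |
| Standardized error of predictive mean | $0$ | $O(M^2/T^{3/2})$, attained |
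| $TV\to0$ (for all such priors) if and only if | $M=o(T^{4/5})$ | $M=o(T^{3/4})$ |

## 5 Conclusion

When $\rho$ is small, the conjugate analysis gives the right picture of the KL divergence and the variances under an independent prior. It does not give the right picture of the means, and this lowers the worst-case size at which forecasts remain accurate. In regular sequences with moderate conflict, forecasts are still accurate far beyond $M\asymp T^{1/3}$, where the KL divergence stops vanishing. Our results do not cover $p>T$, conflict large enough to make $\rho\ge1$, stochastic volatility or multi-step forecasts. We have not evaluated the constants $c$, $c_d$ and $\rho_0$.

## Appendix A: Derivation of Lemma 1

Let $D=(\Lambda\otimes Q)^{-1/2}P^{1/2}$. Then
$$\operatorname{vec}\Xi(\Lambda)=(I+DD')^{-1}D\,P^{1/2}(\underline\beta-\hat\beta).$$
The singular values of $(I+DD')^{-1}D$ have the form $s/(1+s^2)\le\frac12$. This proves (i).

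In case (ii), $D$ is a Kronecker product of matrices with singular values $s_j$ and $t_k$. Up to left and right orthogonal factors, $\Xi$ is obtained by multiplying the entries of $P_2^{1/2}(\underline\Gamma-\hat\Gamma)P_1^{1/2}$ by
$$\frac{s_jt_k}{1+s_j^2t_k^2}=\int_{-\infty}^\infty\frac{s_j^{\mathrm i\omega}t_k^{\mathrm i\omega}}{4\cosh(\pi\omega/2)}\,d\omega .$$
For each $\omega$, the numerator acts by left and right multiplication with diagonal unitary matrices. The weight has total mass $\frac12$, so (ii) follows. This device is taken from the theory of matrix means (Bhatia and Parthasarathy, 2000). ∎

## Appendix B: Derivation of Theorem 1

***Standardization***: The last equation in (3.2) is the first-order condition for maximizing $\ln\pi(\Lambda)+\frac{M+1}2\ln\det\Lambda$. This function is at most a constant plus $\frac{\nu-p}2\ln\det\Lambda-\frac12\operatorname{tr}\Lambda S_0$, so a maximizer $\Lambda_q$ exists.

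Put $U=Q^{1/2}(\Gamma-\hat\Gamma)\Lambda_q^{1/2}$ and $u=\operatorname{vec}U$. Replace $\Lambda$ by $\Lambda_q^{-1/2}\Lambda\Lambda_q^{-1/2}$, and replace $S$ by $\Lambda_q^{1/2}S\Lambda_q^{1/2}$ (likewise $S_0$). The constants $b$ and $\delta$ and all the claims are invariant under this change. From now on
$$\Lambda_q=I,\qquad S=S_0+U'U,\qquad q(u)=\mathcal N(m,C),\qquad 0\prec C\preceq I,\qquad|m|=\delta.$$

Write $H=\Lambda-I$ and $n=\nu-M-1-a=\nu/\alpha$. For symmetric $K$, write $\mathbf K=K\otimes I_p$ and $\|K\|_\Lambda^2=\operatorname{tr}(K\Sigma K\Sigma)$. Under $\pi$, $u\mid\Lambda\sim\mathcal N(m_\Lambda,C_\Lambda)$, where
$$C_\Lambda=(C^{-1}+\mathbf H)^{-1}\preceq\Sigma\otimes I_p,\qquad m_\Lambda=m-C_\Lambda\mathbf Hm.$$
Let $m_\Lambda=\operatorname{vec}U_\Lambda$. The definition of $b$ gives $U_\Lambda'U_\Lambda\preceq b\Sigma$. Therefore
$$F(\Lambda):=E_\pi[U'U\mid\Lambda]\preceq(p+b)\Sigma,\qquad m_\Lambda'\mathbf KC_\Lambda\mathbf Km_\Lambda\le b\|K\|_\Lambda^2. \tag{B.1}$$
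Equation (3.2) reads $S_0+F(I)=\nu I$, so
$$(\nu/\alpha)I\preceq S_0\preceq\nu I. \tag{B.2}$$

***Curvature***: The ratio $\pi/q$ is proportional to $\exp\{-\frac12\operatorname{tr}H(S-\nu I)\}$, and the exponent has mean zero under $q$. Define
$$g(\Lambda)=\ln E_{q(u)}\exp\{-\tfrac12\operatorname{tr}H(S-\nu I)\}.$$
It follows that
$$\pi(\Lambda)=q(\Lambda)e^{g(\Lambda)-KL},\qquad KL=\ln E_qe^g. \tag{B.3}$$
We have $g(I)=0$ and $\nabla g(\Lambda)=\frac12(\nu I-E_\pi[S\mid\Lambda])=\frac12(F(I)-F(\Lambda))$. The Hessian is the missing information of Louis (1982):
$$g''_\Lambda[K,K]=\tfrac14\operatorname{Var}_\pi(u'\mathbf Ku\mid\Lambda)=\tfrac12\operatorname{tr}\{(C_\Lambda\mathbf K)^2\}+m_\Lambda'\mathbf KC_\Lambda\mathbf Km_\Lambda. \tag{B.4}$$
The trace is at most $p\|K\|_\Lambda^2$. With (B.1) this gives
$$0\le g''_\Lambda[K,K]\le\tfrac a2\|K\|_\Lambda^2. \tag{B.5}$$

The function $\ell(\Lambda)=\frac12(\operatorname{tr}H-\ln\det\Lambda)$ has Hessian $\frac12\|K\|_\Lambda^2$. Thus (B.5) is relative smoothness in the sense of Lu et al. (2018). It has three consequences.

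First, $g-\nu\ell$ is strictly concave. Its stationary points are the solutions of (3.2), so the solution is unique.

Second, $0\le g\le a\ell$, since both functions vanish with their gradients at $I$. Now $q(\Lambda)\propto(\det\Lambda)^{-(M+1)/2}e^{-\nu\ell}$. Hence $\pi(\Lambda)$ is at most a constant times the $\mathcal W(I/(\nu-a),\nu-a)$ density. In particular, $E_\pi\|\Sigma\|^k<\infty$ when $n>2k-2$.

Third, the Hessian of $-\ln\pi(\Lambda)$ is at least $\frac n2\|K\|_\Lambda^2$. So $\pi(\Lambda)$ is log-concave, and (F2) gives
$$\operatorname{Var}_\pi f(\Lambda)\le\frac2nE_\pi|\mathrm Df|_\Lambda^2,\qquad|\mathrm Df|_\Lambda=\sup_{\|K\|_\Lambda\le1}\mathrm Df[K]. \tag{B.6}$$

***KL divergence***: Let
$$\mathcal I(s)=\int(\det\Lambda)^{-(M+1)/2}e^{-s\ell}d\Lambda=(2e/s)^{sM/2}\,\Gamma_M(s/2).$$
By (B.3), $KL\le\ln E_qe^{a\ell}=\ln\mathcal I(\nu-a)-\ln\mathcal I(\nu)=\mathcal K(a)$. If $P=0$, then $C=I$, $m=0$ and $g=p\ell$, so equality holds. The digamma function satisfies $\psi(t)\ge\ln(t-\frac12)$, so
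$$-\frac{d}{ds}\ln\mathcal I(s)=\frac12\sum_{j=1}^M\left\{\ln\frac s2-\psi\left(\frac{s-j+1}2\right)\right\}\le\frac12\sum_{j=1}^M\frac j{s-j}.$$
Integrating over $[\nu-a,\nu]$ completes (a).

***Means***: By (B.2), $E_\pi\Lambda=\nu E_\pi S^{-1}\preceq\alpha I$. By (F1), (B.1) and (B.2),
$$(\nu-M-1)E_\pi\Sigma=E_\pi S\preceq\nu I+(p+b)E_\pi\Sigma,$$
so $E_\pi\Sigma\preceq\alpha I$. Matrix inversion is operator convex, and therefore
$$\alpha^{-1}I\preceq E_\pi\Lambda\preceq\alpha I,\qquad\alpha^{-1}I\preceq E_\pi\Sigma\preceq\alpha I. \tag{B.7}$$
Put $N_\Lambda=\mathbf H-\mathbf HC_\Lambda\mathbf H$. The identities $C_\Lambda=C-C\mathbf HC_\Lambda$ and $H-H\Sigma H=I-\Sigma$ give
$$m_\Lambda=m-CN_\Lambda m,\qquad C_\Lambda=C-CN_\Lambda C,\qquad(I-\Sigma)\otimes I_p\preceq N_\Lambda\preceq(\Lambda-I)\otimes I_p. \tag{B.8}$$
Thus $\|E_\pi N_\Lambda\|\le\alpha-1$ and $|C^{-1/2}(E_\pi u-m)|\le(\alpha-1)\delta$. This proves (b).

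***Modes***: At a mode, $u^*=m_{\Lambda^*}$ and $(\nu-M-1)\Sigma^*=S_0+U_{\Lambda^*}'U_{\Lambda^*}$. Hence
$$S_0\preceq(\nu-M-1)\Sigma^*\preceq S_0+b\Sigma^*.$$
Since $\Lambda_q^*=(\nu-M-1)I/\nu$, (B.2) gives $\alpha^{-1}I\preceq\Lambda^*\preceq\alpha\Lambda^*_q$. This proves the first claim in (c). It also gives $\|N_{\Lambda^*}\|\le\alpha-1$, and (B.8) gives the second claim.

***Variances***: By operator convexity and (B.8),
$$\alpha^{-1}C\preceq(C^{-1}+E_\pi\mathbf H)^{-1}\preceq E_\pi C_\Lambda\preceq\alpha C.$$
The derivative of $m_\Lambda$ in direction $K$ is $-C_\Lambda\mathbf Km_\Lambda$. By Cauchy–Schwarz and (B.1), for every vector $w$,
$$|\mathrm D(w'm_\Lambda)|_\Lambda^2\le b\,w'C_\Lambda w. \tag{B.9}$$
Then (B.6) gives
$$\operatorname{Var}_\pi m_\Lambda\preceq(2b/n)E_\pi C_\Lambda\preceq(\alpha-1)\alpha C. \tag{B.10}$$
Adding the two variance components gives $\alpha^{-1}C\preceq\operatorname{Var}_\pi u\preceq\alpha^2C$. The claim for $y$ follows from this, (B.7) and $I\preceq E_q\Sigma\preceq\alpha I$.

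Finally, $\operatorname{Var}_q(\operatorname{tr}K\Lambda)=2\|K\|_F^2/\nu$. Let $A=\nu S^{-1}\preceq\alpha I$. By (B.6) and (F1),
$$\operatorname{Var}_\pi(\operatorname{tr}K\Lambda)\le\frac2nE_\pi\operatorname{tr}(K\Lambda K\Lambda)\le\frac2n\,\frac{\nu+M+1}\nu E_\pi\operatorname{tr}(KAKA)\le\frac{2\alpha^4}\nu\|K\|_F^2.$$
Conditioning on $S$ shows that this variance is at least $\frac2\nu E_\pi\operatorname{tr}(KAKA)$. Since $\alpha I-A\succeq0$,
$$\operatorname{tr}(KAKA)\ge2\alpha\operatorname{tr}(K^2A)-\alpha^2\|K\|_F^2 .$$
Taking expectations and using $E_\pi A=E_\pi\Lambda\succeq\alpha^{-1}I$ completes (d). ∎

## Appendix C: Derivation of Theorem 2

Here and in Appendix D, $c$ is an absolute constant that may change from line to line. Let $\zeta=\max\{\|\Lambda\|,\|\Sigma\|\}\ge1$, so that $\|H\|\le\zeta-1$.

***Spectral moments***: We claim that for each fixed $k$ and sufficiently small $\rho$,
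$$\|\zeta-1\|_{L^k}\le c\sqrt\rho\qquad\text{under both }\pi\text{ and }q. \tag{C.1}$$
Only finitely many $k$ are used below. Since $\nu\ge3/\rho$, all the moments involved are finite.

For $G\sim\mathcal W(I,\nu)$, (F4) shows that $\|G/\nu-I\|$ and $\|\nu G^{-1}-I\|$ have $L^k$ norms at most $c\sqrt{M/\nu}$. This proves the claim under $q$.

Under $\pi$, write $\Lambda=S^{-1/2}GS^{-1/2}$, with $G$ independent of $S$. Then
$$\|\Lambda\|\le\alpha\|G/\nu\|,\qquad\|\Sigma\|\le\|S/\nu\|\,\|\nu G^{-1}\|,\qquad\|S/\nu\|\le1+\|\Sigma\|\,\|U\Lambda^{1/2}\|^2/\nu. \tag{C.2}$$
Given $\Lambda$, the matrix $U\Lambda^{1/2}$ is Gaussian. Its mean has spectral norm at most $\sqrt b$, and its covariance is at most $I$. Add an independent centered Gaussian matrix to make the covariance equal to $I$. Jensen's inequality and (F4) then bound the conditional $L^k$ norm of $\|U\Lambda^{1/2}\|^2$ by $c(b+p+M)\le c\nu\rho$.

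Let $\sigma$ be the $L^k$ norm of $\|\Sigma\|$. Independence and (C.2) give $\sigma\le c(1+c\rho\sigma)$, so $\sigma\le c$ for small $\rho$. Hence $(\|S/\nu\|-1)_+$ has $L^k$ norm at most $c\rho$. The first two inequalities in (C.2) now give (C.1).

***Quadratic approximation***: Put $g_0(H)=\frac12g''_I[H,H]$, $A=C^{1/2}\mathbf HC^{1/2}$ and $r=C^{1/2}\mathbf Hm$. Substitution in (B.4) gives, for $0\le s\le1$,
$$g''_{I+sH}[H,H]=\tfrac12\operatorname{tr}\{A^2(I+sA)^{-2}\}+r'(I+sA)^{-3}r .$$
The eigenvalues of $I+sA$ lie in $[\zeta^{-1},\zeta]$, so this expression lies between $2\zeta^{-3}g_0$ and $2\zeta^3g_0$. Also $\operatorname{tr}(K\nabla g)=\int_0^1g''_{I+sH}[H,K]\,ds$. Taylor's formula, Cauchy–Schwarz and (B.5) therefore give
$$\zeta^{-3}g_0\le g\le\zeta^3g_0,\qquad\|\nabla g\|_F^2\le a\zeta^5g_0. \tag{C.3}$$

The function $\sqrt{g_0}$ is a seminorm, and the law of $H$ is log-concave under both $\pi$ and $q$. By (F3), $\|g_0\|_{L^2}\le cEg_0$. With (C.1) and Cauchy–Schwarz, for each fixed integer $j$ and under either law,
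$$|E\zeta^jg_0-Eg_0|\le c\sqrt\rho\,Eg_0. \tag{C.4}$$

Under $q$ we have $\nu EH_{ij}H_{kl}=1_{\{i=k,j=l\}}+1_{\{i=l,j=k\}}$. Thus $\nu E_q\mathbf HC\mathbf H=C^\#$ and $E_qg_0=\kappa$. If $C\succeq\theta I$, then $C^\#\succeq\theta(M+1)I$, which gives the lower bound on $\kappa$. The upper bound follows from $g_0(H)\le\frac a4\|H\|_F^2$.

***The two bounds on KL***: Jensen's inequality, (B.3), (C.3) and (C.4) give
$$KL\ge E_qg\ge(1-c\sqrt\rho)\kappa.$$
In the other direction, (B.3) gives $E_\pi g-KL=E_\pi\ln\{\pi(\Lambda)/q(\Lambda)\}\ge0$. Hence $KL\le(1+c\sqrt\rho)E_\pi g_0$.

Since $g_0$ is a sum of squares of linear functions, Theorem 1(d) gives
$$E_\pi g_0\le g_0(E_\pi H)+\alpha^4\kappa.$$
The identities $E_\pi[\Lambda S]=\nu I$ and $E_\pi[S\mid\Lambda]=\nu I-2\nabla g$ imply
$$E_\pi H=\frac2\nu E_\pi[\Lambda\nabla g]. \tag{C.5}$$
By (C.3) and (C.4), $\|E_\pi H\|_F^2\le(c\rho/\nu)E_\pi g_0$. Consequently $g_0(E_\pi H)\le c\rho^2E_\pi g_0$, and so
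$$E_\pi g_0\le(1+c\rho)\kappa. \tag{C.6}$$
This gives the upper bound on $KL$ and the bound on $\|E_\pi H\|_F$. ∎

## Appendix D: Derivation of Theorem 3

Put $z=Q^{-1/2}x$ and $Z=I_M\otimes z'$, so that $ZZ'=hI$. Standardize $y$ and center it at its MFVB mean. With $\mu_\Lambda=Z(m_\Lambda-m)$ and $R_\Lambda=ZC_\Lambda Z'$, the exact and MFVB predictive distributions are the mixtures
$$E_\pi\,\mathcal N(\mu_\Lambda,\Sigma+R_\Lambda)\qquad\text{and}\qquad E_q\,\mathcal N(0,\Sigma+R_I).$$

***Predictive mean***: We have $\mathcal B=|E_\pi\mu_\Lambda|$, and Theorem 1(b) gives $\mathcal B\le c\rho\sqrt h\,\delta$.

For the other bound we use polynomial approximation and a derivative inequality, in the spirit of Chen et al. (2024). Write $l=\ln(eM)$. Fix a unit vector $v$ and a symmetric $K$ with $\|K\|\le1$, and let
$$f(s)=v'Zm_{I+sK}=v'Z(I+sC\mathbf K)^{-1}m .$$
The Taylor coefficients of $f$ are at most $\sqrt h\,\delta\le\sqrt{hbM}$ in absolute value. Also $|f(s)|=|z'U_{I+sK}v|\le\sqrt{2hb}$ for $|s|\le\frac12$.

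Truncate the series at degree $\lceil\log_2M\rceil+2$. The remainder is at most $c\sqrt{hb}$ on $[-\frac12,\frac12]$, and so are its first two derivatives on $[-\frac14,\frac14]$. Applying (F6) to the truncation gives
$$\left|\frac{df}{ds}\right|\le c\sqrt{hb}\,l,\qquad\left|\frac{d^2f}{ds^2}\right|\le c\sqrt{hb}\,l^2\qquad(|s|\le\tfrac14).$$
In particular, $|v'ZC\mathbf Km|\le c\sqrt{hb}\,l\,\|K\|$ for every symmetric $K$. Moreover,
$$|v'\mu_\Lambda+v'ZC\mathbf Hm|\le c\sqrt{hb}\,l^2\,\zeta^{1/2}\|H\|^2 .$$
For $\|H\|\le\frac14$ this is Taylor's formula with $K=H/\|H\|$. Otherwise it follows from $|v'\mu_\Lambda|\le\sqrt{hb}(1+\zeta^{1/2})$. Take expectations, using (C.1) and $\|E_\pi H\|\le\alpha-1$. The result is $\mathcal B\le c\rho\sqrt{hb}\,l^2$.

***Total variation***: Fix an event and let $\phi(\mu,\Omega)$ be its probability under $\mathcal N(\mu,\Omega)$. Bessel's inequality for Hermite polynomials and the heat equation give, for $\Omega\succeq\zeta^{-1}I$,
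$$\|\nabla_\mu^k\phi\|_F\le\sqrt{k!}\,\zeta^{k/2},\qquad\nabla_\Omega\phi=\tfrac12\nabla_\mu^2\phi. \tag{D.1}$$
In particular, $\phi$ is $\zeta$-Lipschitz in $\Omega$ on this set, for the Frobenius norm. We pass from the first mixture to the second in three steps.

*(i) Replace $R_\Lambda$ by $R_I$.* We have
$$\|R_\Lambda-R_I\|_F=\|ZC\mathbf HC_\Lambda Z'\|_F\le\sqrt M\,h\zeta\|H\|.$$
By (C.1), this step changes the probability by at most $ch\sqrt{M\rho}$.

*(ii) Replace $\mu_\Lambda$ by $0$.* The change is $\int_0^1E_\pi[w_s'\mu_\Lambda]\,ds$, where $w_s=\nabla_\mu\phi(s\mu_\Lambda,\Sigma+R_I)$. Now
$$|E_\pi w_s'\mu_\Lambda|\le|E_\pi w_s|\,\mathcal B+(\operatorname{tr}\operatorname{Var}_\pi w_s)^{1/2}(\operatorname{tr}\operatorname{Var}_\pi\mu_\Lambda)^{1/2}.$$
Here $|E_\pi w_s|\le c$ by (D.1), and $\operatorname{tr}\operatorname{Var}_\pi\mu_\Lambda\le cMh\rho$ by (B.10). The derivative of $w_s$ is
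$$\mathrm Dw_s[K]=s\,\nabla_\mu^2\phi\;\mathrm D\mu_\Lambda[K]-\tfrac12\nabla_\mu^3\phi\,[\Sigma K\Sigma].$$
We have $|\mathrm D\mu_\Lambda[K]|\le\sqrt{hb\zeta}\,\|K\|_\Lambda$ by (B.9), and $\|\Sigma K\Sigma\|_F\le\zeta\|K\|_\Lambda$. By (D.1), the squared Hilbert–Schmidt norm of $\mathrm Dw_s$ relative to $\|\cdot\|_\Lambda$ is at most $c\zeta^5(1+hb)$. Summing (B.6) over the components of $w_s$ gives $\operatorname{tr}\operatorname{Var}_\pi w_s\le c(1+hb)/\nu\le c(\rho+h)$. This step therefore changes the probability by at most $c\{\mathcal B+(h+\rho)\sqrt{M\rho}\}$.

*(iii) Replace $\pi(\Lambda)$ by $q(\Lambda)$.* We use a transport-information inequality, a tool that Caprio et al. (2026) apply to the convergence of coordinate ascent.

Let $\gamma$ be the law of a standard Gaussian $\nu\times M$ matrix $L$. Then $L'L/\nu$ has law $q(\Lambda)$ under $\gamma$, and law $\pi(\Lambda)$ under $e^{g(L'L/\nu)-KL}\gamma$. The tilt is smooth because $P\succ0$, and the gradient of its logarithm is $\frac2\nu L\nabla g$. By (F5), (C.3), (C.4) and (C.6), there is a coupling $(L_1,L_2)$ of the two laws with
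$$E\|L_1-L_2\|_F^2\le\frac4\nu E_\pi\zeta\|\nabla g\|_F^2\le c\rho\kappa .$$
Let $\Lambda_i=L_i'L_i/\nu$, and let $\bar\zeta$ be the larger of the two values of $\zeta$. Then
$$\|\Sigma_1-\Sigma_2\|_F\le2\bar\zeta^{5/2}\|L_1-L_2\|_F/\sqrt\nu.$$
By (D.1), (C.1) and Cauchy–Schwarz, this step changes the probability by at most $c\sqrt{\rho\kappa/\nu}$. Since $\kappa\le\rho M^2$ and $M/\nu\le\rho$, that is at most $c\rho\sqrt{M\rho}$.

Adding the three steps proves the theorem. ∎

## Appendix E: Derivation of Theorem 4, Corollary 5 and Proposition 6

***Theorem 4***: Constants may now depend on $d$. Let $v$ be a unit eigenvector of the unstandardized $S_0$, and set
$$\Lambda_0=S_0^{-1}\{(\nu-p/2)I-Mvv'\},\qquad P=\Lambda_0\otimes Q,\qquad\underline\Gamma=\hat\Gamma+2\sqrt{M/h}\;Q^{-1/2}zv'\Lambda_0^{-1/2}.$$
Standardize by $\Lambda_0$ and write $B=(I+\Lambda)^{-1}$. Then
$$C_\Lambda=B\otimes I_p,\qquad U_\Lambda=2\sqrt{M/h}\;zv'B,\qquad F(\Lambda)=pB+4MBvv'B.$$
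Thus $S_0+F(I)=\nu I$, so $\Lambda_0$ solves (3.2). At this solution $\delta^2=M$, and Lemma 1(i) gives $b=M$. Hence $\rho\asymp M/\nu$ is small and $\Lambda_q=\Lambda_0$.

We have $B-\frac12I=-\frac12HB=-\frac14H+\frac14H^2B$. It follows that
$$\eta:=v'\mu_\Lambda=\tfrac12\sqrt{Mh}\,(v'H^2Bv-v'Hv).$$
Since $\|F(\Lambda)-F(I)\|\le c\nu\rho\|H\|$, equations (C.5) and (C.1) give $\|E_\pi H\|\le c\rho^{3/2}$. Also $B\succeq(1+\zeta)^{-1}I$, and $B$ commutes with $H$. Therefore
$$E_\pi v'H^2Bv\ge\tfrac12E_\pi|Hv|^2-c\rho^{3/2}.$$
Applying Theorem 1(d) to the coordinates of $\Lambda v$ gives $E_\pi|Hv|^2\ge(2-\alpha^2)(M+1)/\nu$. For small $M/\nu$ we conclude that
$$\mathcal B\ge\bar\eta:=E_\pi\eta\ge\frac{\sqrt h\,M^{3/2}}{8\nu}.$$
The claim for $\beta$ follows from $\mathcal B\le\sqrt h\,|C^{-1/2}(E_\pi u-m)|$.

For $TV$, consider $\xi=v'y$ in the centered coordinates of Appendix D. Under MFVB it is symmetric about zero. Under $\pi$, given $\Lambda$, it is $\mathcal N(\eta,\omega)$ with $\omega=v'(\Sigma+hB)v$.

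Equations (B.7) and (B.10) give $E_\pi\omega\le c$ and $\operatorname{Var}_\pi\eta\le chM/\nu$. Since $|\mathrm D\omega|_\Lambda\le\zeta+1$, (B.6) gives $\operatorname{Var}_\pi\omega\le c/\nu$. As $h\le1$, both $\operatorname{Var}_\pi\eta$ and $(\operatorname{Var}_\pi\eta\operatorname{Var}_\pi\omega)^{1/2}$ are at most $c\bar\eta$.

Take $t=t_0/\max\{1,\bar\eta\}$, with $t_0\le1$ small enough that $E_\pi e^{-t^2\omega/2}\ge\frac12$. Splitting the expectation into a product of means and a covariance gives
$$
\begin{aligned}
E_\pi\sin(t\xi)&=E_\pi\left[\sin(t\eta)e^{-t^2\omega/2}\right]\\
&\ge\tfrac12\sin(t\bar\eta)-\tfrac12t^2\operatorname{Var}_\pi\eta-\tfrac12t^3(\operatorname{Var}_\pi\eta\operatorname{Var}_\pi\omega)^{1/2}\\
&\ge t\bar\eta\,(\tfrac14-ct_0).
\end{aligned}
$$
For a small fixed $t_0$, this is at least a positive multiple of $\min\{1,\bar\eta\}$. Since $E_q\sin(t\xi)=0$, it is also at most $2\,TV$. ∎

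***Corollary 5***: Regularity gives $\nu\asymp T$ and $h\asymp\rho\asymp M/T$. The eigenvalues of $Q/T$ and of the unstandardized $S_0/T$ are bounded above and away from zero. By (B.2), the same holds for $\Lambda_q$. Hence $C^{-1}=I+J^{-1/2}PJ^{-1/2}$ is bounded, and Theorem 2 gives $KL\asymp M^3/T$. Theorems 3 and 4 give the claims about $TV$. The prior in Theorem 4 has $\|P\|=\|\Lambda_q\|\|Q\|=O(T)$, as required. ∎

***Proposition 6***: Center $y$ and standardize it by $\bar S/\bar\upsilon$. By (F1), the two predictive distributions are scale mixtures $E\,\mathcal N(0,\tau I_M)$, with
$$\tau_\pi=\frac{(1+h)\bar\upsilon}{\chi^2_{\bar\upsilon-M+1}},\qquad\tau_q=h+\frac{\nu}{\chi^2_{\nu-M+1}},\qquad\nu=\bar\upsilon+p.$$
Each $\tau$ has mean tending to one, variance $O(1/\bar\upsilon)$ and bounded inverse moments. By (D.1), each mixture is within $O(\sqrt{M/\bar\upsilon})=o(1)$ of $\mathcal N(0,(E\tau)I_M)$ in total variation.

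The Hellinger affinity of $\mathcal N(0,sI_M)$ and $\mathcal N(0,tI_M)$ is $\{2\sqrt{st}/(s+t)\}^{M/2}$. Thus $TV\to0$ if and only if $M(E\tau_\pi-E\tau_q)^2\to0$. Finally,
$$E\tau_\pi-E\tau_q=\frac{M+1}{\bar\upsilon-M-1}\left(h+\frac p{\nu-M-1}\right)\asymp\frac{M^2}{\bar\upsilon^2}.\qquad∎$$

## Appendix F: Distributions and Inequalities

**(F1) Wishart distribution** (Muirhead, 1982). Let $\Lambda\sim\mathcal W(A,\nu)$ with $\nu>M+1$. Its mode is $(\nu-M-1)A$, and $E\Lambda^{-1}=A^{-1}/(\nu-M-1)$. Also $E\|\Lambda^{-1}\|^k<\infty$ if $\nu>M-1+2k$. For symmetric $K$,
$$\operatorname{Var}(\operatorname{tr}K\Lambda)=2\nu\operatorname{tr}(KAKA),\qquad E\operatorname{tr}(K\Lambda K\Lambda)=\nu(\nu+1)\operatorname{tr}(KAKA)+\nu(\operatorname{tr}KA)^2 .$$
The mixture $E\,\mathcal N(0,\Lambda^{-1})$ equals the scale mixture $E\,\mathcal N(0,A^{-1}/\chi^2_{\nu-M+1})$.

**(F2) Brascamp and Lieb (1976).** For a density $e^{-\Phi}$ on an open convex set with $\nabla^2\Phi\succ0$, and a smooth square-integrable $f$, we have $\operatorname{Var}f\le E[\nabla f'(\nabla^2\Phi)^{-1}\nabla f]$.

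**(F3) Borell (1974).** Under any log-concave law, the $L^4$ norm of a seminorm is at most an absolute constant times its $L^2$ norm.

**(F4) Gaussian matrices.** Let $L$ be a standard Gaussian $j\times k$ matrix with $j\ge k$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt k+t$ of $\sqrt j$ (Davidson and Szarek, 2001). If $j\ge k+4$ and $t\ge1$, then
$$\Pr\left\{\frac1{s_{\min}(L)}\ge\frac{et\sqrt j}{j-k+1}\right\}\le t^{-(j-k+1)}$$
(Halko et al., 2011, Proposition 10.4).

**(F5) Gross (1975) and Talagrand (1996).** Let $\gamma$ be standard Gaussian and let $e^f\gamma$ be a probability measure with $f$ smooth. The two laws have a coupling whose mean squared distance is at most $\int|\nabla f|^2e^f\,d\gamma$.

**(F6) Bernstein's inequality** (DeVore and Lorentz, 1993). If a polynomial of degree $k$ is bounded by $1$ on $[-1,1]$, its derivative at $s\in(-1,1)$ is at most $k/\sqrt{1-s^2}$ in absolute value.
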